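\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\TC}{\mathbf{TC}}
\newcommand{\MI}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}

\title{Contrasting Within the Batch: Sharp Total Correlation Bounds\\ for Any Number of Modalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multimodal contrastive objectives, such as Symile, rest on a lower bound on total correlation. That bound assumes independent negative samples and cannot exceed $\log N$ with $N$ samples per modality. In practice, negatives are recombined from the batch itself, and the assumption fails. We show that the conclusion can fail too: at every batch size, the in-batch objective can overestimate the total correlation of $M$ modalities by an amount linear in $M$. We then prove a lower bound that covers both independent and in-batch negatives and has the Symile bound as a special case. In particular, multiplying the in-batch objective by $\log N!/(N\log N)$ makes it valid for every distribution and every scoring function, including those that use batch statistics. No larger factor works for all $M$. The new bound reaches beyond $(M-1)\log(N/e)$. For every distribution with finite total correlation, we determine its best value up to an additive $O(M\log M)$. When the dependence is purely higher-order, the exponent of the required batch size falls by a factor of $M-1$.
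\end{abstract}

\section{Introduction}

Contrastive learning trains a model to tell matched data from mismatched data. With two modalities, as in CLIP \cite{radford}, success at this task certifies mutual information through the InfoNCE bound \cite{oord,poole}. Saporta et al.\ \cite{saporta} extended this principle to $M$ modalities. Their main theorem is a contrastive lower bound on total correlation, and their Symile objective is derived from it.

The theorem has two limitations. First, it certifies at most $\log N$ nats from $N$ samples per modality, however large $M$ is. Second, it requires every coordinate of every negative tuple to be drawn independently. Symile is trained instead by recombining the entries of a batch of matched tuples, using either shuffles or all $N^{M-1}$ combinations. Saporta et al.\ describe this as an approximation and leave open how it behaves as modalities are added.

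In this paper, we remove both limitations. It is tempting simply to replace $\log N$ by the logarithm of the number of combinations. The resulting inequality is false, and we identify the correction that makes it true.

\paragraph{Methodological contributions.}
Theorem~\ref{thm:main} bounds total correlation from below for batches containing any number of matched tuples. It allows any symmetric way of selecting combinations, and scoring functions that use batch statistics. With one matched tuple there is no correction, and the theorem includes the bound of \cite{saporta}. With a fully matched batch, the correction is less than one nat per modality. Corollary~\ref{cor:obj} applies the result to both in-batch implementations of Symile.

\paragraph{Optimality contributions.}
Both constants in Theorem~\ref{thm:main} are the best that hold for all $M$ (Theorem~\ref{thm:sharp}). A correction of the same order is needed even for ordinary multilinear inner products (Theorem~\ref{thm:plain}). Theorem~\ref{thm:gap} gives matching upper and lower estimates for the gap in the bound, from which we obtain the exact exponent of the batch size needed to close it.

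\section{Background and motivation}

In this section, we recall the existing bound and examine it on a parity problem. Logarithms are natural, and $[N]=\{1,\dots,N\}$.

\subsection{Contrastive learning with independent negatives}

Let $x=(x_0,\dots,x_k)$ consist of $M=k+1\ge2$ modalities, with law $P$ on a product of standard Borel spaces. We call $x_0$ the anchor. Let $Q$ be the product of the marginals $P_0,\dots,P_k$. The total correlation \cite{watanabe} is $\TC=\KL{P}{Q}$.

Draw $x^1\sim P$. For $2\le j\le N$ and $1\le m\le k$, draw $x_m^j\sim P_m$ independently of everything else. Theorems 3.1 and B.1 of \cite{saporta} state that, for every scoring function $g$,
\begin{equation}\label{eq:source}
\TC\ \ge\ \log N+\E\log\frac{\exp g(x_0^1,x_1^1,\dots,x_k^1)}{\sum_{j=1}^N\exp g(x_0^1,x_1^j,\dots,x_k^j)} .
\end{equation}
The denominator uses only $N$ of the $N^k$ tuples that can be assembled from these samples.

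\subsection{A parity problem for many modalities}\label{sec:parity}

Let $x_1,\dots,x_k$ be independent uniform $d$-bit strings, and let $x_0$ be their bitwise \textsc{xor}. This extends the motivating example of \cite{saporta}. Here $\TC=d\log2$, so \eqref{eq:source} needs $N$ of order $2^d$ to come within a constant of $\TC$.

One can also split total correlation recursively into mutual information terms and apply InfoNCE to each \cite{cheng,bai}. On the parity problem this does not help. Every proper subset of the modalities is independent, so only one term is nonzero, and the sum is again at most $\log N$.

\paragraph{Recombination analysis.}
A wrong combination passes the parity check with probability $2^{-d}$. The positive tuple can therefore be identified among all $N^k$ combinations as long as $N^k$ is much smaller than $2^d$. This suggests that a batch of size about $2^{d/k}$ could certify almost all of $\TC$. The difficulty is that, in a batch of matched tuples, the negatives contain matched pieces of other tuples. They are not distributed as \eqref{eq:source} requires.

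\section{Bounding total correlation within a batch}

\subsection{Deriving a lower bound for recombined negatives}

\paragraph{Batches.}
Fix $N\ge2$ and $1\le n\le N$. A batch has $n$ matched rows $x^1,\dots,x^n$ drawn independently from $P$. It also has independent entries $x_m^j\sim P_m$ for $n<j\le N$ and $1\le m\le k$. The case $n=1$ is the setting of \eqref{eq:source}, and $n=N$ is in-batch training. Column $A_m$ is the multiset of all entries of modality $m$, and $A=(A_0,\dots,A_k)$.

\paragraph{Scoring functions.}
A \emph{scoring function} is a measurable real function $g(x;A)$ of a tuple and the unordered columns. This allows, for example, encoders with batch normalization. We call $g$ \emph{plain} if it ignores $A$. For $i\le n$ and $t\in[N]^k$, write
\[
G_i(t)=g(x_0^i,x_1^{t_1},\dots,x_k^{t_k};A).
\]

\paragraph{Candidate schemes.}
A \emph{scheme} is a law $\nu$ on lists $(T_1,\dots,T_K)$ of elements of $[N]^k$ that is invariant under two operations: reordering the list, and relabeling $[N]$ separately in each of the $k$ coordinates. Row $i$ draws its candidates from $\nu$ conditioned on $T_1=(i,\dots,i)$, independently of the data. Examples include:
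\begin{itemize}
\item the \emph{grid}, which lists all $K=N^k$ combinations in random order;
\item $K$ combinations drawn uniformly, with or without replacement;
\item the \emph{disjoint scheme}, a uniform list of $K\le N$ combinations, any two of which differ in every coordinate.
\end{itemize}
The expected loss and the \emph{contrastive value} are
\[
\ell(g)=-\frac1n\sum_{i=1}^n\E\log\frac{\exp G_i(T_1)}{\sum_{l=1}^K\exp G_i(T_l)},
\qquad
\cV(g)=\log K-\ell(g).
\]
Finally, define
\[
\delta_{n,N}=\log N-\frac1n\log\frac{N!}{(N-n)!},
\qquad
\alpha_N=\frac{\log N!}{N\log N}=1-\frac{\delta_{N,N}}{\log N}.
\]
These satisfy $0=\delta_{1,N}\le\delta_{n,N}\le\delta_{N,N}<1$. We prove the following in Appendix~\ref{app:main}.

\begin{theorem}[Total Correlation Lower Bound with Recombined Negatives]\label{thm:main}
For every distribution $P$, every scheme and every scoring function $g$,
\begin{equation}\label{eq:add}
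\TC\ \ge\ \cV(g)-(M-1)\,\delta_{n,N}.
\end{equation}
If $n=N$, then also
\begin{equation}\label{eq:mult}
\TC\ \ge\ \alpha_N\,\cV(g).
\end{equation}
\end{theorem}

For $n=1$, plain $g$ and the disjoint scheme with $K=N$, inequality \eqref{eq:add} is exactly \eqref{eq:source}. Applying the grid to the same samples raises the ceiling from $\log N$ to $(M-1)\log N$ and never lowers the best achievable value (Appendix~\ref{app:one}). For $n=N$ and $K\le N^k$, inequality \eqref{eq:mult} is the stronger of the two.

\subsection{The corrected objectives}

Let $n=N$. We consider three in-batch losses.
\begin{itemize}
\item $\ell_{\rm grid}$ uses all combinations. For $M=3$, this is the $O(N^2)$ implementation of \cite{saporta}.
\item $\ell_{\rm shuffle}$ gives row $i$ the negatives $(\tau_1(j),\dots,\tau_k(j))$ for $j\ne i$, where $\tau_1,\dots,\tau_k$ are independent uniform permutations. This is Algorithm~1 of \cite{saporta}.
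\item $\ell_{\rm mask}$ restricts the denominator of row $i$ to $t\in[i]^k$.
\end{itemize}

\begin{corollary}[In-Batch Objectives]\label{cor:obj}
For every $P$ and every scoring function $g$,
\begin{align}
\TC&\ge\frac{M-1}{N}\log N!-\alpha_N\,\ell_{\rm grid}(g),\label{eq:grid}\\
\TC&\ge\alpha_N\big[\log(N-M+1)-\ell_{\rm shuffle}(g)\big]\qquad\text{if }N\ge M,\label{eq:shuffle}\\
\TC&\ge\frac{M-1}{N}\log N!-\ell_{\rm mask}(g).\label{eq:mask}
\end{align}
\end{corollary}

The proof is in Appendix~\ref{app:obj}. By \eqref{eq:grid} and \eqref{eq:shuffle}, minimizing either existing Symile loss maximizes a true lower bound on total correlation, with no change to training. The ceiling of \eqref{eq:grid} exceeds $(M-1)\log(N/e)$. With $M=3$ and $N=280$, as in the clinical experiment of \cite{saporta}, it is $9.30$ nats, compared with $5.63$ nats for \eqref{eq:source}.

\subsection{Showing that the correction is necessary}

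The constants in Theorem~\ref{thm:main} reflect the fact that a batch can be partly matched by elimination. An entry that belongs to one row cannot belong to another.

\begin{theorem}[Optimality of the Constants]\label{thm:sharp}
Fix $N\ge2$ and $1\le n\le N$, and use the grid. For every $k\ge4$, there are a distribution on finite alphabets and a scoring function $g$ such that
\[
\TC\le k(\log N-\delta_{n,N})+\log(2nk),
\qquad
\cV(g)\ge(k-3)\log N .
\]
Letting $k\to\infty$, no constant smaller than $\delta_{n,N}$ makes \eqref{eq:add} true for all $M$, and no constant larger than $\alpha_N$ makes \eqref{eq:mult} true for all $M$.
\end{theorem}

The scoring function in this construction (Appendix~\ref{app:sharp}) inspects the columns. One might hope that plain scoring functions need no correction, as is the case for two modalities. The next result rules this out.

\begin{theorem}[Overestimation by Plain Scoring Functions]\label{thm:plain}
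There is a universal constant $c>0$ with the following property. Let $n=N\ge2$ and use the grid. For all $M$ sufficiently large in terms of $N$, there are a distribution on finite alphabets and a plain scoring function $g$ such that
\[
\cV(g)\ \ge\ \TC+c\,(M-1)\ \ge\ \Big(1+\frac{c}{\log N}\Big)\TC .
\]
If $g$ is not required to be plain, the same holds for every $M\ge2$.
\end{theorem}

The proof is in Appendix~\ref{app:plain}. On finite alphabets, every plain $g$ is a multilinear inner product of modality-specific representations, with one coordinate per tuple. Theorem~\ref{thm:plain} therefore applies to the scoring function that Symile uses. Even for this class, the correction per modality cannot tend to zero with $N$, and the factor $\alpha_N$ cannot be replaced by $1-o(1/\log N)$.

\subsection{Closing the bound with smaller batches}

We now ask how much of the total correlation the grid captures. Assume $\TC<\infty$. For a nonempty set $B\subseteq\{0,\dots,k\}$, let $r_B$ be the density of the law of $x_B$ with respect to the product of its marginals. Thus $\E_P\log r_B=\TC(x_B)$, and $r_B=1$ when $|B|=1$. Write $r$ for the density of the full tuple. For $u\ge1$, define
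\[
Z_u(x)=\sum_{\pi}\ \prod_{B\in\pi}\frac{r_B(x_B)}{u^{|B|-1}},
\qquad
\Lambda(u)=\E_P\log Z_u(x),
\]
where $\pi$ ranges over the partitions of $\{0,\dots,k\}$.

\begin{theorem}[Gap of the In-Batch Bound]\label{thm:gap}
Let $n=N$, use the grid, and assume $\TC<\infty$. Then
\[
\TC-\Lambda(N)\ \le\ \sup_{g\ \mathrm{plain}}\cV(g)\ \le\ \sup_g\cV(g)\ \le\ \TC-\Lambda(MN)+2M .
\]
Moreover, $0\le\Lambda(N)-\Lambda(MN)\le(M-1)\log M$, and $\Lambda(N)\to0$ as $N\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:gap}. Since $(1-\alpha_N)\cV(g)<M-1$, the best value of the bound \eqref{eq:mult} is $\TC-\Lambda(N)$ up to $O(M\log M)$, uniformly in $P$ and $N$. It also converges to $\TC$ as $N\to\infty$.

\begin{corollary}[Batch Size Exponent]\label{cor:exp}
Fix $P$ with total correlation $\TC<\infty$, and fix $\rho>0$. Let each data point consist of $d$ independent draws from $P$, grouped by modality, and use the grid with $n=N=\lceil e^{\rho d}\rceil$. Then
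\[
\lim_{d\to\infty}\frac1d\sup_g\alpha_N\cV(g)
=\TC-\max_\pi\sum_{B\in\pi}\big[\TC(x_B)-(|B|-1)\rho\big],
\]
whether or not $g$ is required to be plain. The limit equals $\TC$ if and only if
\[
\rho\ \ge\ \rho_*:=\max_{|B|\ge2}\frac{\TC(x_B)}{|B|-1}.
\]
\end{corollary}

The bound \eqref{eq:source} requires $\rho\ge\TC$. We always have $\rho_*\le\TC$, and the inequality is strict unless a single pair of modalities carries all of the total correlation. For parity, $\rho_*=\TC/(M-1)$, as Section~\ref{sec:parity} suggested. The saving is in samples and encoder evaluations, since the grid still scores $N^{M-1}$ combinations per anchor.

\section{Related work}

\paragraph{Contrastive bounds on total correlation.}
The closest work is \cite{saporta}, which builds on the InfoNCE analysis of \cite{oord,poole}. Our Lemma~\ref{lem:row} adapts the exchangeability argument of those papers. Cheng et al.\ \cite{cheng} and Bai et al.\ \cite{bai} sum bounds on $M-1$ mutual information terms. With InfoNCE terms, their estimators are valid in-batch, but each term is capped at $\log N$. Their line-like estimator with critics $h_m$ equals the grid value $\cV(g)$ for
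\[
g(x;A)=\sum_{m=1}^k\Big[h_m(x_0,\dots,x_m)-\log\sum_{y\in A_m}\exp h_m(x_0,\dots,x_{m-1},y)\Big],
\]
because $e^g$ sums to one over the grid. Our optimized bound is therefore never more than $M-1$ nats below that estimator. On parity with $d$ large, it exceeds all of their InfoNCE decompositions by at least $(M-2)\log N-(M-1)$.

Song and Ermon \cite{mlcpc} pass the $\log N$ ceiling for two variables by reweighting a multi-label loss. Variational bounds that are not contrastive can have no ceiling, at the cost of exponentially large variance \cite{poole,songermon}. Our bounds, like \eqref{eq:source}, concern expected losses; high-confidence bounds are studied in \cite{mcallester}.

\paragraph{Recombined and dependent negatives.}
Recent methods use in-batch shuffles \cite{du}, all combinations in a batch \cite{yu}, or multi-marginal transport plans \cite{piran}. Tschannen et al.\ \cite{tschannen} and Zhang et al.\ \cite{zhang} observe that dependent sampling can invalidate InfoNCE. In Theorem~\ref{thm:plain} the rows are independent, and recombination alone causes the failure. We know of no earlier result that determines the correction for recombined negatives.

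\paragraph{Permutations and matching.}
The constant $\alpha_N$ comes from the permanent inequality of Bristiel and Caputo \cite{bc}, which is the only non-elementary result we use. Revealing a permutation row by row, as we do for \eqref{eq:mask}, is a device from entropy proofs of permanent bounds \cite{radha}. Recovering shuffled columns is the database alignment problem \cite{cullina}. Divergences indexed by partitions define the multivariate mutual information of Chan et al.\ \cite{chan}, and Wang and Hu \cite{wang} relate them to recovery thresholds in multi-view matching. Theorem~\ref{thm:gap} concerns the logarithmic loss instead. It holds at every $N$, including where the matching cannot be recovered.

\section{Conclusion}

Negatives recombined from a batch give a valid lower bound on total correlation after a correction of less than one nat per modality. The correction is optimal among those that hold for all $M$. In return, the ceiling of the bound grows linearly with the number of modalities, and higher-order dependence can be certified with exponentially smaller batches.

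\paragraph{Future work.}
(1) For plain scoring functions, we have determined the order of the correction but not its exact constant. (2) Our plain counterexample needs many modalities, and we do not know whether plain scoring functions need a correction when $M=3$. (3) We have not determined the best constant in the shuffle bound \eqref{eq:shuffle}.

\appendix

\section{Lower bound with recombined negatives}\label{app:main}

In this section, we prove Theorem~\ref{thm:main} and Corollary~\ref{cor:obj}. We may assume $\TC<\infty$. We use the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
\E_\mu\phi\le\KL{\mu}{\mu'}+\log\E_{\mu'}e^\phi,
\end{equation}
which holds whenever the left side is defined and $\E_{\mu'}e^\phi<\infty$.

\subsection{Shuffling procedure}

Let $\sigma=(\sigma_1,\dots,\sigma_k)$ be independent uniform permutations of $[N]$, independent of the data and the candidate lists. Set $w_m^{\sigma_m(j)}=x_m^j$. Let $W$ consist of the anchors in their original order together with the shuffled entries $w_m^j$. The columns $A$ are a function of $W$. The location of row $i$ after shuffling is
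\[
S_i=(\sigma_1(i),\dots,\sigma_k(i)),
\]
which is uniform on $[N]^k$.

Let $R$ be the law of an array of the same shape whose entries are independent, with law $P_m$ in column $m$. This law is invariant under shuffling. Hence, for each value of $\sigma$, the conditional law of $W$ has divergence $n\,\TC$ from $R$. Averaging over $\sigma$ and writing $P_W$ for the law of $W$, we obtain
\begin{equation}\label{eq:budget}
\MI(\sigma;W)+\KL{P_W}{R}=n\,\TC .
\end{equation}

\begin{lemma}[Contrastive Value and Row Locations]\label{lem:row}
For every scheme and every scoring function, $\cV(g)\le\frac1n\sum_{i=1}^n\MI(S_i;W)$.
\end{lemma}

\begin{proof}
Fix $i$. Let $T'$ be the candidate list of row $i$ with $\sigma$ applied coordinatewise, so that $T'_1=S_i$. By invariance under relabeling, the law of $T'$ given $\sigma$ and the data is $\nu$ conditioned on its first entry being $S_i$. It follows that $T'\sim\nu$ and $\MI(T';W)=\MI(S_i;W)$.

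Put $G'(t)=g(x_0^i,w_1^{t_1},\dots,w_k^{t_k};A)$. This function is determined by $W$, and $G'(T'_l)=G_i(T_l)$. Define
\[
\phi(T',W)=\log\frac{K\exp G'(T'_1)}{\sum_{l=1}^K\exp G'(T'_l)}\le\log K.
\]
Under the product of the laws of $T'$ and $W$, invariance under reordering gives $\E e^\phi=1$. So \eqref{eq:dv} gives $\E\phi\le\MI(S_i;W)$ under the joint law. Averaging over $i$ proves the claim.
\end{proof}

\subsection{Additive bound}

We have $H(S_i)=k\log N$ and $H(S_1,\dots,S_n)=k\log\frac{N!}{(N-n)!}$. Subadditivity of conditional entropy gives
\begin{align*}
\sum_{i=1}^n\MI(S_i;W)
&\le nk\log N-H(S_1,\dots,S_n\mid W)\\
&=nk\,\delta_{n,N}+\MI(S_1,\dots,S_n;W).
\end{align*}
Each $S_i$ is a function of $\sigma$, so Lemma~\ref{lem:row} yields
\begin{equation}\label{eq:addsigma}
\cV(g)\le\frac1n\MI(\sigma;W)+k\,\delta_{n,N}.
\end{equation}
Together with \eqref{eq:budget}, this proves \eqref{eq:add}. \qed

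\subsection{Multiplicative bound}

\begin{theorem}[Bristiel and Caputo {\cite[Corollary 1.14 and (1.19)]{bc}}]\label{thm:bc}
For $N\ge2$ and every $N\times N$ matrix $U$ with nonnegative entries,
\[
\sum_{\tau}\prod_{i=1}^NU_{i,\tau(i)}\le\prod_{i=1}^N\Big(\sum_{j=1}^NU_{ij}^{1/\alpha_N}\Big)^{\alpha_N},
\]
where $\tau$ ranges over the permutations of $[N]$.
\end{theorem}

For any random permutation $\tau$, take $U_{ij}=\Pr(\tau(i)=j)^{\alpha_N}$. The right side is then one, so $\prod_iU_{i,\tau(i)}$ defines a sub-probability distribution on permutations. Gibbs' inequality gives the entropy form of their result:
\begin{equation}\label{eq:bcent}
H(\tau)\le\alpha_N\sum_{i=1}^NH(\tau(i)).
\end{equation}
Now let $n=N$. We apply the chain rule, then \eqref{eq:bcent} to each conditional law, and then drop part of the conditioning:
\begin{align*}
H(\sigma\mid W)
&=\sum_{m=1}^kH(\sigma_m\mid W,\sigma_1,\dots,\sigma_{m-1})\\
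&\le\alpha_N\sum_{m=1}^k\sum_{i=1}^NH\big(\sigma_m(i)\mid W,\sigma_1(i),\dots,\sigma_{m-1}(i)\big)
=\alpha_N\sum_{i=1}^NH(S_i\mid W).
\end{align*}
Also $H(\sigma)=k\log N!=\alpha_N\sum_iH(S_i)$. Subtracting gives $\MI(\sigma;W)\ge\alpha_N\sum_i\MI(S_i;W)$. Lemma~\ref{lem:row} and \eqref{eq:budget} now prove \eqref{eq:mult}. \qed

\subsection{In-batch objectives}\label{app:obj}

Inequality \eqref{eq:grid} is \eqref{eq:mult} with $K=N^k$.

For \eqref{eq:shuffle}, fix a row $i$. At most $k$ of its $N-1$ negatives have the index $i$ in some coordinate. Keep the first $N-1-k$ negatives, in order of $j$, that do not. Discarding the others can only lower the loss. The law of the retained list is invariant under coordinatewise relabelings that fix $i$. These act transitively on lists of $N-1-k$ disjoint combinations avoiding $i$, so the retained list is uniform among such lists. With the positive tuple placed first, it is a draw for row $i$ from the disjoint scheme with $K=N-k$. Now apply \eqref{eq:mult}.

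For \eqref{eq:mask}, write
\[
H(\sigma\mid W)=\sum_{i=1}^NH(S_i\mid W,S_{i+1},\dots,S_N).
\]
The conditioning in term $i$ determines the set $\sigma_1([i])\times\dots\times\sigma_k([i])$, which contains $S_i$. The softmax of $G'$ over this set is thus a conditional distribution for $S_i$. Its cross-entropy is the expected masked loss of row $i$, and is at least term $i$. Hence $H(\sigma\mid W)\le N\ell_{\rm mask}(g)$, and \eqref{eq:budget} gives $N\,\TC\ge k\log N!-N\ell_{\rm mask}(g)$. \qed

\subsection{The grid with one matched row}\label{app:one}

Let $n=1$ and $r=dP/dQ$. Given $S_1=t$, the array $W$ has density $r(x_0^1,w_1^{t_1},\dots,w_k^{t_k})$ with respect to $R$. The posterior of $S_1$ is proportional to these values.

Use the grid with $g=\log(r+\eta)$ for $\eta>0$. The softmax is then a mixture of the posterior and the uniform distribution, so its loss is at most the larger of their two losses. By dominated convergence, $\cV(g)\to\MI(S_1;W)$ as $\eta\to0$. By Lemma~\ref{lem:row}, no scheme or scoring function does better. In particular, the best grid value is at least the best value of \eqref{eq:source}.

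\section{Optimality of the constants}\label{app:sharp}

In this section, we prove Theorem~\ref{thm:sharp} by a random coding argument in which the anchor is the code.

\paragraph{Distribution.}
Let $b=(N!/(N-n)!)^{1/n}=Ne^{-\delta_{n,N}}$ and $L=\lceil nk\,b^k\rceil$. Let $q\ge k^2N^2$ be a multiple of $L$. The anchor $x_0$ is a uniformly random subset of $[q]^k$ of size $q^k/L$, and $(x_1,\dots,x_k)$ is a uniform element of $x_0$. Marginally, $(x_1,\dots,x_k)$ is uniform on $[q]^k$. Therefore
\[
\TC=\log L\le k\log b+\log(2nk),
\]
which is the first claim.

\paragraph{Uniqueness of the matching.}
The probability that some non-anchor column has a repeated value is at most $k\binom N2/q\le1/(2k)$. Condition on all non-anchor entries, and suppose there is no repeat.

An \emph{assignment} gives each of the $n$ anchors one entry from every other column, using no entry twice. It is \emph{consistent} if each anchor contains the tuple assigned to it. The true assignment is consistent.

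Under the conditioning, the anchors are independent, and each is uniform among the sets of size $q^k/L$ that contain its true tuple. Each therefore contains any other given tuple with probability at most $1/L$. The number of assignments that differ from the true one in exactly $s$ rows is at most
\[
\binom ns\big[(N-n+1)\cdots(N-n+s)\big]^k\le\binom ns b^{sk}.
\]
The inequality holds because $b$ is the geometric mean of $N-n+1,\dots,N$, and the product uses the $s$ smallest of these numbers. A second consistent assignment thus exists with probability at most
\[
\sum_{s=1}^n\binom ns\Big(\frac{b^k}{L}\Big)^s\le\Big(1+\frac1{nk}\Big)^n-1\le\frac2k .
\]

\paragraph{Scoring function.}
Call the batch \emph{good} if its non-anchor columns have no repeats and exactly one assignment is consistent. This event depends only on $A$, and it fails with probability at most $5/(2k)$. In a good batch the anchors are distinct, since two equal anchors could exchange their tuples. Moreover, $A$ determines the set of $n$ matched rows.

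On good batches, let $g=\lambda$ on the matched rows and $g=0$ on all other tuples. On other batches, let $g=0$. Then
\[
\ell(g)\le\frac5{2k}\,k\log N+\log(1+N^ke^{-\lambda})\le3\log N
\]
for large $\lambda$. This is the second claim. \qed

\section{Overestimation by plain scoring functions}\label{app:plain}

In this section, we prove Theorem~\ref{thm:plain}. We first construct two variables for which a score that sees all the anchors overestimates mutual information. We then use many modalities to simulate this score with a plain one. Throughout, $a=N-1$ and $\psi(x)=(x+1)\log(x+1)-x\log x$, with $\psi(0)=0$.

\subsection{A binomial inequality}

\begin{lemma}[Binomial Excess]\label{lem:binom}
There are universal constants $c_0,C>0$ such that, for every $N\ge2$, some rational $p\in[1/N,1)$ satisfies $ap\le C$ and
\[
\Delta:=\psi(a)-\E\psi(D)+\log p\ \ge\ c_0,\qquad D\sim\mathrm{Binomial}(a,p).
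\]
\end{lemma}

\begin{proof}
We use $\psi(x)=1+\int_0^1\log(x+v)\,dv$ and
\[
\log\frac{a+v}{D+v}=\int_0^\infty\big(e^{-t(D+v)}-e^{-t(a+v)}\big)\frac{dt}t .
\]
The integrand is nonnegative because $D\le a$. Integrate over $v$, take expectations, and substitute $s=1-e^{-t}$ to get
\[
\psi(a)-\E\psi(D)=\int_0^1\big[(1-ps)^a-(1-s)^a\big]\,h(s)\,\frac{ds}s,
\qquad
h(s)=\Big(\frac{\sinh(t/2)}{t/2}\Big)^2 .
\]
Here $h(s)\ge1+t^2/12\ge1+s^2/12$. Cutting the next integral off near zero and rescaling its first term shows that
\[
\int_0^1\big[(1-ps)^a-(1-s)^a\big]\frac{ds}s=\log\frac1p-\int_p^1(1-s)^a\frac{ds}s .
\]
Consequently,
\begin{equation}\label{eq:Delta}
\Delta\ge\frac1{12}\int_0^1s\big[(1-ps)^a-(1-s)^a\big]ds-\int_p^1(1-s)^a\frac{ds}s .
\end{equation}

Take $p=6/a$ and let $a\to\infty$. The first term in \eqref{eq:Delta} tends to $\frac1{12}\int_0^1se^{-6s}ds=(1-7e^{-6})/432$. The subtracted integral is at most $\int_6^\infty e^{-v}dv/v\le e^{-6}/6$. Hence $\liminf\Delta\ge(1-79e^{-6})/432>0$, which handles all sufficiently large $a$.

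For each of the finitely many remaining $a$, let $p\uparrow1$. By convexity, the first term in \eqref{eq:Delta} is at least $\frac{1-p}{12}\int_0^1as^2(1-s)^{a-1}ds$. The subtracted integral is $O((1-p)^2)$. So $\Delta>0$ for some rational $p\in[1/2,1)$.
\end{proof}

\subsection{A score that sees all anchors}

\begin{lemma}[Overestimation for Two Variables]\label{lem:two}
There is a universal $c>0$ such that the following holds for every $N\ge2$. There are finite-valued variables $(\theta,y)$ with $\MI(\theta;y)\le\log N$, and positive finite functions $f_{\boldsymbol\theta}(y)$ indexed by $\boldsymbol\theta=(\theta^1,\dots,\theta^N)$ and symmetric in $\theta^2,\dots,\theta^N$, such that independent copies $(\theta^j,y^j)$ satisfy
\[
V:=\E\log\frac{Nf_{\boldsymbol\theta}(y^1)}{\sum_{j=1}^Nf_{\boldsymbol\theta}(y^j)}\ \ge\ \MI(\theta;y)+2c .
\]
\end{lemma}

\begin{proof}
Take $p$ from Lemma~\ref{lem:binom}, and let $\varepsilon=\min\{1/2,\ c_0/(2+2C)\}$. Let $q$ be a large integer such that $pq$ is an integer. Draw $\theta$ uniformly from $[q]$. With probability $1-\varepsilon$, let $y$ be a blank symbol $\bot$. Otherwise, let $y$ be a uniform subset of $[q]$ of size $pq$ that contains $\theta$. Then $\MI(\theta;y)=\varepsilon\log(1/p)\le\log N$.

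For a set $y$, let $\deg(y)=|\{j\ge2:\theta^j\in y\}|$. With $a/0=\infty$, define
\[
F(\bot)=1,\qquad F(y)=0\ \text{ if }\theta^1\notin y,\qquad F(y)=a/\deg(y)\ \text{ if }\theta^1\in y .
\]
Let $f_{\boldsymbol\theta}$ be $F$ clipped to the interval $[\eta,1/\eta]$, for a small $\eta>0$.

\emph{The limit of large $q$.}
Condition on which $y^j$ are blank. As $q\to\infty$, the indicators of $\theta^l\in y^j$, for $l\ne j$ and $y^j\neq\bot$, converge jointly to independent $\mathrm{Bernoulli}(p)$ variables. So $(F(y^j))_{j\le N}$ converges in law to independent variables $F_1,\dots,F_N$, where
\[
F_1=\begin{cases}1&\text{w.p. }1-\varepsilon,\\ a/D&\text{w.p. }\varepsilon,\end{cases}
\qquad
F_j=\begin{cases}1&\text{w.p. }1-\varepsilon,\\ 0&\text{w.p. }\varepsilon(1-p),\\ a/(1+D')&\text{w.p. }\varepsilon p\end{cases}\quad(j\ge2).
\]
Here $D\sim\mathrm{Binomial}(a,p)$ and $D'\sim\mathrm{Binomial}(a-1,p)$. These variables take finitely many values, with $F_1\ge1$ and $F_j\le a$ for $j\ge2$. Letting $q\to\infty$ and then $\eta\to0$, we get
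\[
V\longrightarrow V_*:=\E\log\frac{NF_1}{\sum_jF_j},
\]
where expressions with $F_1=\infty$ are read as limits.

\emph{Separating the terms.}
Let $z$ be the number of indices with $F_j=0$. We claim that
\begin{equation}\label{eq:separate}
\log\frac{NF_1}{\sum_jF_j}\ \ge\ \log\frac{NF_1}{F_1+a}+\sum_{j=2}^N\log\frac N{F_j+a}-\frac za\,\mathbf 1\{\max_jF_j>1\}.
\end{equation}
It suffices to treat finite $F_1$. Every nonzero $F_j$ is at least one. With $u=\frac1N\sum_j(F_j-1)_+$, this gives
\[
\frac1N\sum_jF_j=1+u-\frac zN,
\qquad
\prod_j\frac{F_j+a}N\ge(1+u)\Big(1-\frac1N\Big)^z .
\]
If $u=0$, the average is at most the product by Bernoulli's inequality. If $u>0$, the ratio of the average to the product is at most $(1-1/N)^{-z}\le e^{z/a}$. This proves \eqref{eq:separate}.

\emph{Taking expectations.}
The first term on the right of \eqref{eq:separate} has mean $\varepsilon\,\E\log\frac N{1+D}$. By the identity $\E[D\phi(D)]=ap\,\E\phi(1+D')$, the sum has mean
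\[
\varepsilon\Big[a\log\frac Na-\E\,D\log\Big(1+\frac1D\Big)\Big],
\]
where the expression under the expectation is zero at $D=0$. These two means add up to $\varepsilon[\psi(a)-\E\psi(D)]$. By independence, the subtracted term has mean at most
\[
\frac1a\sum_{j\ge2}\Pr(F_j=0)\sum_{l\ne j}\Pr(F_l>1)\le\varepsilon^2(1+ap).
\]
Therefore
\[
V_*-\MI(\theta;y)\ge\varepsilon\Delta-\varepsilon^2(1+C)\ge\varepsilon c_0/2 .
\]
Set $c=\varepsilon c_0/6$, and choose $\eta$ and $q$ so that $V\ge V_*-c$.
\end{proof}

\subsection{Removing the dependence on other anchors}

Take $(\theta,y)$ from Lemma~\ref{lem:two}. Let $x_0=\theta$, and let $x_1,\dots,x_k$ be conditionally independent copies of $y$ given $\theta$. Then
\[
\TC=k\,\MI(\theta;y)\le k\log N,
\]
which gives the second inequality of Theorem~\ref{thm:plain}. All rows have the same expected loss, so we consider row~1 and write $\boldsymbol\theta$ for the list of anchors.

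The score $\sum_{m=1}^k\log f_{\boldsymbol\theta}(x_m)$ depends only on the tuple and on $A_0$. Its grid denominator factors over $m$, so its contrastive value is $kV\ge\TC+2ck$. This proves the statement for scoring functions that need not be plain.

To obtain a plain score, multiply each $f_{\boldsymbol\theta}$ by a constant so that
\[
\sum_y\Pr(y\mid\theta^1)\log f_{\boldsymbol\theta}(y)=0\qquad\text{for every }\boldsymbol\theta .
\]
This leaves $V$ unchanged, and now $V=-\E\log\big(\frac1N\sum_jf_{\boldsymbol\theta}(y^j)\big)$. Define
\[
g(x_0,\dots,x_k)=\min_{\vartheta\in[q]^{N-1}}\ \sum_{m=1}^k\log f_{(x_0,\vartheta)}(x_m).
\]
For the positive tuple, given its anchor, each of these finitely many sums has $k$ independent, bounded, centered terms. Each sum therefore has expected absolute value $O(\sqrt k)$. Hence $\E g(x^1)\ge-C_N\sqrt k$ for a constant $C_N$ that does not depend on $k$.

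In the denominator, bound the minimum by its value at the actual anchors $\vartheta=(\theta^2,\dots,\theta^N)$:
\[
\frac1{N^k}\sum_{t\in[N]^k}\exp G_1(t)\le\prod_{m=1}^k\Big(\frac1N\sum_{j=1}^Nf_{\boldsymbol\theta}(x_m^j)\Big).
\]
The logarithm of the right side has mean $-kV$. Thus
\[
\cV(g)\ge kV-C_N\sqrt k\ge\TC+ck
\]
for all $k\ge(C_N/c)^2$. \qed

\section{Closing the in-batch bound}\label{app:gap}

In this section, we prove Theorem~\ref{thm:gap} and Corollary~\ref{cor:exp}.

Since $\TC(x_B)\le\TC<\infty$, each $\log r_B$ is $P$-integrable. The partition into singletons shows that $Z_u\ge1$, so $\log Z_u$ is nonnegative and integrable. As $u\to\infty$ we have $Z_u\downarrow1$, and hence $\Lambda(u)\downarrow0$. The term of $Z_u$ indexed by $\pi$ is proportional to $u^{|\pi|-M}$, so $Z_{MN}\le Z_N\le M^{M-1}Z_{MN}$. This proves the last sentence of the theorem.

\subsection{A scoring function with a small gap}

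Draw $t$ uniformly from $[N]^k$ and put $t_0=1$. Equalities among $t_0,\dots,t_k$ define a partition of the modalities. A given partition $\pi$ occurs with probability at most $N^{|\pi|-1}/N^k=N^{|\pi|-M}$. Given $t$, the tuple $(x_0^{t_0},\dots,x_k^{t_k})$ has density $\prod_{B\in\pi}r_B$ with respect to $Q$. Its unconditional density is therefore at most $Z_N$.

For $\eta>0$, take the plain scoring function $g=\log\big((r+\eta)/Z_N\big)$. Then
\[
\E\Big[\frac1{N^k}\sum_t\exp G_1(t)\Big]\le\E_Q[r+\eta]=1+\eta .
\]
By Jensen's inequality,
\[
\cV(g)\ge\E_Pg-\log(1+\eta)\ge\TC-\Lambda(N)-\log(1+\eta).
\]
Letting $\eta\to0$ proves the lower estimate.

\subsection{An upper estimate for all scoring functions}

By \eqref{eq:budget} and \eqref{eq:addsigma},
\begin{equation}\label{eq:conv}
\cV(g)\le\TC-\frac1N\KL{P_W}{R}+k\,\delta_{N,N}.
\end{equation}
We bound the divergence from below with a statistic that is unchanged by shuffling.

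A \emph{grouping} is a partition of the $MN$ cells of the array into groups, each having at most one cell in any column. The \emph{type} $B(\gamma)$ of a group $\gamma$ is its set of columns. Put $\beta_B=NM^{1-|B|}$, and for an array $w$ define
\[
\Phi(w)=\sum_{\text{groupings }\Gamma}\ \prod_{\gamma\in\Gamma}\beta_{B(\gamma)}\,r_{B(\gamma)}(w_\gamma).
\]

\paragraph{Mean under $R$.}
Different groups are independent under $R$, and each factor $r_{B(\gamma)}(w_\gamma)$ has mean one. Suppose a grouping has $n_B$ groups of type $B$, so that $\sum_{B\ni m}n_B=N$ for every $m$. There are exactly $(N!)^M/\prod_Bn_B!$ groupings with these counts. To see this, label the groups, assign the cells of each column bijectively to the $N$ groups that meet it, and then forget the labels. Dropping the constraints on the counts gives
\[
\E_R\Phi\le(N!)^M\exp\Big(\sum_{B\ne\emptyset}\beta_B\Big),
\qquad
\sum_{B\ne\emptyset}\beta_B=NM\Big[\Big(1+\frac1M\Big)^M-1\Big]\le2NM .
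\]

\paragraph{Value on the data.}
By invariance under shuffling, $\Phi(W)$ equals $\Phi$ of the unshuffled batch. Keep only those groupings in which every group lies within a single row. Since $\prod_{B\in\pi}\beta_B=N^M(MN)^{|\pi|-M}$,
\[
\Phi(W)\ge\prod_{i=1}^N\sum_\pi\prod_{B\in\pi}\beta_B\,r_B(x^i_B)=\prod_{i=1}^NN^MZ_{MN}(x^i).
\]

Applying \eqref{eq:dv} with $\phi=\log\Phi$ now gives
\[
\frac1N\KL{P_W}{R}\ge\Lambda(MN)+M\log N-\frac MN\log N!-2M=\Lambda(MN)+M\delta_{N,N}-2M .
\]
Substituting into \eqref{eq:conv} yields $\cV(g)\le\TC-\Lambda(MN)+2M$, which completes the proof of Theorem~\ref{thm:gap}. \qed

\subsection{Batch size exponent}

For $d$ independent draws, $\log r_B$ is a sum of $d$ independent, identically distributed, integrable terms. So $\frac1d\log r_B\to\TC(x_B)$ in $L^1$. The quantity $\log Z_N$ differs from
\[
\max_\pi\sum_{B\in\pi}\big[\log r_B-(|B|-1)\log N\big]
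\]
by at most the logarithm of the number of partitions. Since $\frac1d\log N\to\rho$, it follows that
\[
\frac1d\Lambda(N)\longrightarrow\max_\pi\sum_{B\in\pi}\big[\TC(x_B)-(|B|-1)\rho\big].
\]
The limit in Corollary~\ref{cor:exp} now follows from Theorem~\ref{thm:gap} and $\alpha_N\to1$.

If $\rho\ge\rho_*$, every summand is at most zero and the partition into singletons gives zero, so the maximum is zero. If $\rho<\rho_*$, a set $B$ attaining $\rho_*$, together with singletons, gives a positive value. \qed

\end{document}
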